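\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Entrywise Estimation of Square Roots and Other Functions of a Sparse Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CLIME estimator recovers every entry of a precision matrix $\Omega$ with bounded matrix $\ell_1$ norm at the rate $\sqrt{\log p/n}$, whatever the sparsity of $\Omega$. We ask whether the same can be done for the whitening matrix $\Omega^{1/2}$, for $\log\Omega$, or for other functions of $\Omega$. With $p$ polynomial in $n$, it is shown that the rate carries over to $f(\Omega)$ if and only if $xf(x)$ is an entire function. Over $s$-sparse matrices, one entry of $\Omega^{1/2}$ is as hard to estimate as all of $\Omega$ under the spectral norm: the minimax rate is $s\sqrt{\log p/n}$ up to logarithmic factors. Consistent estimation nevertheless remains possible with no sparsity at all, and the exact minimax rate for a noninteger power $\Omega^\alpha$ is then $(\log n)^{-2-2\alpha}$. The upper bounds are attained by a corrected plug-in rule based on CLIME. With a bounded condition number, a one-step estimator restores the rate $\sqrt{\log p/n}$ for $s\le(n/\log p)^{1/4}$, and no exponent larger than $1/4$ works for every condition number.
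\end{abstract}

\noindent{\bf Keywords:} constrained $\ell_1$ minimization, matrix function, minimax lower bound, moment matching, precision matrix, whitening.

\section{Introduction}

Many multivariate procedures use a covariance matrix $\Sigma$ through a function of it. The matrix $\Omega^{1/2}$, where $\Omega=\Sigma^{-1}$, is the whitening transformation that moves the variables least, and $\Sigma^{1/2}$ contains the covariances between the original and the whitened variables (Kessy, Lewin and Strimmer (2018)). The matrix logarithm gives an unconstrained parametrization of $\Sigma$ (Leonard and Hsu (1992), Battey (2017)). The individual entries of these matrices are interpreted, ranked and thresholded, so their accuracy matters when the dimension $p$ is much larger than the sample size $n$.

For $\Omega$ itself, entrywise estimation is well understood. Cai, Liu and Luo (2011) introduced the constrained $\ell_1$ minimization estimator, CLIME, and studied it over the class
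\[
\U(q,s,M,K)=\Big\{\Omega\succ0:\ \|\Omega\|_{L_1}\le M,\ \max_i\sum_j|\omega_{ij}|^q\le s,\ \max_i(\Omega^{-1})_{ii}\le K\Big\},
\]
where $0\le q<1$. The bound on the variances is a consequence of their moment conditions. Write
\[
\eps=\sqrt{\log p/n},\qquad \delta=s\eps^{1-q},\qquad L=\log n.
\]
For fixed $M$ and $K$, the spectral norm error of CLIME is $O(\delta)$. Its entrywise error is $O(\eps)$, \emph{with no dependence on $s$}. The sample covariance matrix has entrywise error $O(\eps)$ as well. Thus $\Omega^{-1}$ and $\Omega$ are both estimable at the rate $\eps$, and it is natural to ask about the powers in between.

We know of no earlier work on this question. Cai, Liu and Zhou (2016) found minimax rates for $\Omega$ under the spectral norm. Ren, Sun, Zhang and Zhou (2015) found them for single entries of $\Omega$, and Jankov\'a and van de Geer (2015) gave debiased estimators of those entries. Koltchinskii (2021) constructed efficient estimators of linear functionals of $f(\Sigma)$ when $p$ is at most a power of $n$ smaller than one; see also Chang and Kuchibhotla (2026) for smooth functionals without sparsity. For $p\gg n$ the available route is to combine the spectral norm bound with an operator inequality. This gives the rate $\sqrt\delta$ for $\Omega^{1/2}$, and no consistency unless $\delta\to0$.

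The present paper shows that the intermediate powers behave very differently from the two endpoints. When $p\ge n^3$ is polynomial in $n$ and $\delta/\eps$ grows at least like a power of $n$, the minimax entrywise rates are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Target & $\delta\le L^{-2}$ & $\delta\ge L^{-1}$, including no sparsity\\
\hline
$\Omega^{1/2}$ & between $\delta/L^2$ and $\delta/L$ & $L^{-3}$\\
$\log\Omega$ & between $\delta/L$ and $\delta$ & $L^{-2}$\\
$\Sigma^{1/2}$ & between $\sqrt{\delta/L}$ and $\sqrt\delta$ & $L^{-1}$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold under exponential or polynomial tails. The lower bounds hold for Gaussian data and for one prescribed entry. We also determine all continuous functions for which the sparsity-free rate of CLIME survives.

Section 2 defines the estimator and Section 3 gives the rates. Section 4 treats general functions. Section 5 discusses the sources of the techniques and what remains open. All proofs are in Section 6.

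\section{Estimation via a Corrected Plug-in Rule}

For a matrix $A$, let $|A|_\infty$ be the largest absolute entry, $\|A\|_2$ the spectral norm, and $\|A\|_{L_1}$ the largest absolute column sum. The Euclidean norm of a vector is $|x|$. Functions of a symmetric matrix are defined through its eigenvalues. Constants $c,C$ may depend on the fixed parameters, but never on $n$, $p$ or $s$, and $n$ is always taken large enough. We write
\[
f_\alpha(x)=x^\alpha\quad(\alpha>-1\text{ not an integer}),\qquad f_0(x)=\log x,
\]
and $\alpha$ always denotes one of these values.

Let $\Sigma_n$ be the sample covariance matrix and let $\lambda_n=C_0M\eps$. The CLIME estimator $\hat\Omega$ is obtained by minimizing the sum of the absolute entries of $\Theta$ subject to $|\Sigma_n\Theta-I|_\infty\le\lambda_n$, and then keeping the entry of smaller magnitude from each symmetric pair. Put
\[
\mathcal E=\{|\Sigma_n-\Sigma|_\infty\le C_0\eps\},\qquad \rho=\min\{12s(4M\lambda_n)^{1-q},\,2M\}.
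\]
By Theorem 6 of Cai, Liu and Luo (2011) and its proof, if $\Omega\in\U(q,s,M,K)$, then on $\mathcal E$
\begin{equation}\label{clime}
\|\hat\Omega\|_{L_1}\le M,\qquad |\hat\Omega-\Omega|_\infty\le4M\lambda_n,\qquad \|\hat\Omega-\Omega\|_2\le\rho.
\end{equation}
They also show that, for a suitable $C_0$, the probability of $\mathcal E$ tends to one as $n,p\to\infty$ in either of two cases. In the first, the coordinates are uniformly subgaussian and $\log p=o(n)$. In the second, $p\le n^r$ and the coordinates have bounded moments of some order above $4r+4$.

We split $f_\alpha$ into an entire part, handled by the entrywise bound in \eqref{clime}, and a small remainder, handled by the spectral bound. Let $c_\alpha=-\frac2\pi\Gamma(2\alpha+3)\sin\pi\alpha$ for $\alpha\ne0$, let $c_0=-4$, and define
\[
H_T(x)=c_\alpha\sum_{j\ge1}\frac{(-x)^j\,T^{2j-2\alpha}}{(2j-2\alpha)(2j+2)!},\qquad V_y(x)=\frac{1-\cos(y\sqrt x)}{x}.
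\]

\begin{lemma}\label{split}
For each $T>0$, the function $f_\alpha(x)-H_T(x)-c_\alpha\int_T^\infty y^{-2\alpha-3}V_y(x)\,dy$ is constant on $x>0$.
\end{lemma}

The estimator of $f_\alpha(\Omega)$ is
\begin{equation}\label{est}
\hat F=f_\alpha(\hat\Omega+\rho I)-H_T(\hat\Omega+\rho I)+H_T(\hat\Omega),
\end{equation}
with $\hat F=0$ if $\hat\Omega+\rho I$ is not positive definite. It requires one eigendecomposition of $\hat\Omega$. The class $\U$ places no lower bound on the eigenvalues of $\Omega$. The next lemma shows that bounded variances are enough to control the remainder.

\begin{lemma}\label{wave}
Let $A,B\succ0$, and suppose the diagonal entries of $A^{-1}$ and $B^{-1}$ are at most $K$. Then
\[
|V_y(A)-V_y(B)|_\infty\le K\min\{4,\ \tfrac12y^2\|A-B\|_2\},\qquad|\log A-\log B|_\infty\le K\|A-B\|_2.
\]
\end{lemma}

\section{Rates of Convergence}

Fix $\xi\in(0,1/3]$. The rates are expressed through
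\[
\psi_\alpha(\delta)=\begin{cases}L^{-2\alpha}\,(\delta\wedge L^{-2}),&\alpha\ge0,\\[2pt](\delta\wedge L^{-2})^{1+\alpha},&-1<\alpha<0.\end{cases}
\]

\subsection{Upper bounds}

\begin{theorem}\label{upper}
Let $\Omega\in\U(q,s,M,K)$ and suppose $n^\xi\eps\le\delta\wedge1$. Take $T=\xi L/(2\sqrt M)$, except that $T=0$ when $\alpha=0$ and $\delta\le L^{-2}$. Then, on $\mathcal E$,
\[
|\hat F-f_\alpha(\Omega)|_\infty\le C\psi_\alpha(\delta).
\]
\end{theorem}

The choice $q=0$, $s=p$ removes the sparsity constraint, so $\hat F$ is consistent over the whole matrix $\ell_1$ ball. For comparison, the inequality $\|A^{1/2}-B^{1/2}\|_2\le\|A-B\|_2^{1/2}$ (Ando (1988)) gives the rate $\sqrt\delta$ for $\Omega^{1/2}$, while Theorem \ref{upper} gives $\min(\delta/L,L^{-3})$.

\subsection{Minimax lower bounds}

Let $P_\Omega$ be the law of $n$ independent $N(0,\Omega^{-1})$ vectors. For a class $\mathcal C$, define the minimax error
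\[
R_n(f,\mathcal C)=\inf\Big\{r:\ \inf_{\hat F}\sup_{\Omega\in\mathcal C}P_\Omega\big(|\hat F-f(\Omega)|_\infty>r\big)\le\tfrac14\Big\}.
\]
We use the following condition, in which $C_*$ is a sufficiently large absolute constant.

\medskip\noindent{\bf (A).} $n^3\le p\le n^{1/\xi}$, $\ \delta\ge n^\xi\eps$, and $M,s\ge C_*$.
\medskip

For $q=0$ the second requirement reads $s\ge n^\xi$. For $q>0$ it holds automatically when $\xi<q/2$.

\begin{theorem}\label{lower}
Assume (A) and $K\ge20$. Then
\[
c\,\psi_\alpha(\delta/L)\le R_n\big(f_\alpha,\U(q,s,M,K)\big)\le C\,\psi_\alpha(\delta).
\]
The two sides differ by a factor $O(\log n)$. If $\delta\ge1/L$, both are of order $(\log n)^{-2-2\alpha}$. The lower bound holds for the estimation of one prescribed diagonal entry.
\end{theorem}

The reason for the lower bound is as follows. A diagonal entry of an integer power of $\Omega$ depends only on a bounded neighborhood of its vertex. A diagonal entry of a fractional power depends on vertices at distance $k$, with a weight that may decay only polynomially in $k$. At distance $k\asymp\log n$ there is room for a polynomial number of vertices, and there one can hide a perturbation of spectral norm $\delta/L$ from the sample.

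\subsection{Rates under a bounded condition number}

Let $\U_\kappa$ consist of the matrices in $\U(q,s,M,\kappa)$ with $\Omega\succeq\kappa^{-1}I$, where $\kappa$ is fixed. On this class the first order error of the plug-in rule can be removed. Compute $\hat\Omega$ from one half of the sample and the unbiased sample covariance matrix $\Sigma_n'$ from the other half, and set
\begin{equation}\label{onestep}
\check F=f_\alpha(\hat\Omega)+Df_\alpha(\hat\Omega)\big[\hat\Omega-\hat\Omega\Sigma_n'\hat\Omega\big].
\end{equation}
Here $Df_\alpha$ is the Fr\'echet derivative, applied to the correction of Jankov\'a and van de Geer (2015).

\begin{theorem}\label{cond}
Assume (A) and $\kappa\ge32$. With an absolute constant $C'$,
\[
c\,(\delta\wedge1)^2\,n^{-C'/\sqrt\kappa}\le R_n(f_\alpha,\U_\kappa)\le C(\eps+\delta^2).
\]
\end{theorem}

For $q=0$ the rate $\eps$ is therefore attained when $s\le(n/\log p)^{1/4}$. If $s\ge n^{1/4+\eta}$ for some $\eta>0$, no estimator attains it once the constant $\kappa$ is large enough.

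\section{Functions that Retain the CLIME Rate}

The failure for fractional powers and the logarithm is an instance of a general rule. Write $\U(M,K)=\U(0,p,M,K)$ for the class with no sparsity constraint.

\begin{theorem}\label{entire}
Let $f:(0,\infty)\to\mathbb R$ be continuous and let $n^3\le p\le n^{1/\xi}$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $M$ and $K$, $R_n(f,\U(M,K))=O(\sqrt{\log p/n})$.
\item[(ii)] There is $\theta>0$ such that, for all $M$ and $K$, $R_n(f,\U(M,K))=O(n^{-\theta})$.
\item[(iii)] $xf(x)$ extends to an entire function.
\end{enumerate}
\end{theorem}

Under (iii) we have $f(x)=a/x+g(x)$ with $g$ entire, and the rate is attained by $a\Sigma_n+g(\hat\Omega)$. The sample covariance matrix and CLIME thus account for every function in (i). Even the ridge matrix $(\Sigma+I)^{-1}$, which corresponds to $f(x)=x/(1+x)$, is excluded.

\section{Discussion}

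Several ingredients of the proofs come from other problems. Expressing functions of an operator through the wave equation is due to Cheeger, Gromov and Taylor (1982). The duality between polynomial approximation and moment matching entered functional estimation with Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Lemma \ref{hide} is a random sign argument of the kind found in Ingster and Suslina (2003). Lemma \ref{sparse} carries over to precision matrices the confounding of a common shift with sparse effects, known from the estimation of a null distribution (Cai and Jin (2010)). The description of $f(A)_{11}$ by a Jacobi matrix is classical (Golub and Meurant (2010)). Montanaro and Shao (2024) used tridiagonal matrices and approximate degree to bound the query complexity of an entry of $f(A)$. That computational result is the closest relative of Theorem \ref{entire} known to us.

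Some questions remain open. When $\delta\ll1/\log n$, our bounds in Theorem \ref{lower} differ by up to a factor $\log n$. The exact exponent for a fixed $\kappa$ in Theorem \ref{cond} is not determined. The lower bounds assume $p\ge n^3$, and we have not tried to optimize this exponent. Finally, \eqref{est} uses the parameters of the class, and we have not studied data-driven tuning.

\section{Proof of Main Results}

\subsection{Upper bounds}

\noindent{\bf Proof of Lemma \ref{split}.}
For $0<\nu<2$ one has $\int_0^\infty y^{-1-\nu}(1-\cos y)\,dy=\pi/\{2\Gamma(1+\nu)\sin(\pi\nu/2)\}$. Taking $\nu=2\alpha+2$ gives $x^\alpha=c_\alpha\int_0^\infty y^{-2\alpha-3}V_y(x)\,dy$ for $-1<\alpha<0$. Integrate the series $V_y(x)=\sum_{j\ge0}(-x)^jy^{2j+2}/(2j+2)!$ over $[0,T]$ to obtain
\[
x^\alpha=-\frac{c_\alpha T^{-2\alpha}}{4\alpha}+H_T(x)+c_\alpha\int_T^\infty y^{-2\alpha-3}V_y(x)\,dy.
\]
With $c_\alpha$ given by its Gamma function formula, both sides are analytic in $\operatorname{Re}\alpha>-1$, the singularities at the integers being removable. The identity therefore holds throughout this half-plane. Differentiating at $\alpha=0$, where that formula vanishes and has derivative $-4$, gives the statement for the logarithm. \qed

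\medskip\noindent{\bf Proof of Lemma \ref{wave}.}
Since $0\preceq V_y(A)\preceq2A^{-1}$, we have $|V_y(A)|_\infty\le2K$, and likewise for $B$. The matrix $S_y(A)=A^{-1/2}\sin(yA^{1/2})$ solves $S''=-AS$ with $S_0=0$ and $S_0'=I$. Duhamel's formula gives
\[
S_y(A)-S_y(B)=-\int_0^yS_{y-z}(A)(A-B)S_z(B)\,dz.
\]
Now $|S_z(A)e_i|^2\le(A^{-1})_{ii}\le K$, and the same holds for $B$. Hence $|S_y(A)-S_y(B)|_\infty\le Ky\|A-B\|_2$. The first claim follows from $V_y=\int_0^yS_z\,dz$.

For the second, use $\log A-\log B=\int_0^\infty(A+t)^{-1}(A-B)(B+t)^{-1}dt$, the Cauchy--Schwarz inequality, and $\int_0^\infty|(A+t)^{-1}e_i|^2dt=(A^{-1})_{ii}$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
Let $A=\hat\Omega+\rho I$. By \eqref{clime}, $A\succeq\Omega$ and $\|A-\Omega\|_2\le2\rho\le C\delta$, so Lemma \ref{wave} applies to $A$ and $\Omega$. Its second bound settles the case $T=0$. Otherwise, Lemma \ref{split} and the first bound give
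\[
|\hat F-f_\alpha(\Omega)|_\infty\le|H_T(\hat\Omega)-H_T(\Omega)|_\infty+|c_\alpha|K\int_T^\infty y^{-2\alpha-3}\min(4,\rho y^2)\,dy.
\]
The integral is always at most $CT^{-2-2\alpha}$. It is also at most $C\rho T^{-2\alpha}$ if $\alpha>0$, and at most $C\rho^{1+\alpha}$ if $\alpha<0$. Thus it is $O(\psi_\alpha(\delta))$.

Both $\hat\Omega$ and $\Omega$ are symmetric with $L_1$ norm at most $M$, so telescoping gives
\begin{equation}\label{powers}
|\hat\Omega^j-\Omega^j|_\infty\le jM^{j-1}|\hat\Omega-\Omega|_\infty.
\end{equation}
Summing the series for $H_T$, we get
\[
|H_T(\hat\Omega)-H_T(\Omega)|_\infty\le C\eps\,e^{T\sqrt M}=C\eps n^{\xi/2}\le Cn^{-\xi/2}(\delta\wedge1)=o(\psi_\alpha(\delta)).\qquad\square
\]

\subsection{Two indistinguishability lemmas}

If $\Omega$ is not positive definite, we let $P_\Omega=P_I$.

\begin{lemma}\label{hide}
Let $\Omega\succ0$ and $\Sigma=\Omega^{-1}$. Let $u$ be a unit vector, let $v_1,\dots,v_G$ be orthonormal, and let $h=G^{-1/2}\sum_i\zeta_iv_i$ with independent uniform signs $\zeta_i$. For $\gamma>0$ put
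\[
\tau=G^{-1}\sum_iv_i^T\Sigma v_i,\qquad\Omega_h=\Omega+\gamma^2\tau\,uu^T-\gamma(uh^T+hu^T).
\]
If $G/n^2\to\infty$, then $\TV(\E P_{\Omega_h},P_\Omega)\to0$, uniformly over all choices with $\gamma\|\Sigma\|_2\le B$, for any fixed $B$.
\end{lemma}

\begin{proof}
Let $e=\Sigma^{1/2}u/|\Sigma^{1/2}u|$ and $g=\gamma|\Sigma^{1/2}u|\,\Sigma^{1/2}h$. Then $g=G^{-1/2}A\zeta$ for a fixed matrix $A$ with $\|A\|_2\le B$. Write $g=g_0e+g_\perp$ with $g_\perp\perp e$, and decompose $y=\Omega^{1/2}x$ in the same way. Under $\Omega_h$, the precision matrix of $y$ is $I+(\E|g|^2)ee^T-eg^T-ge^T$. Its quadratic form is
\[
(1+\vartheta)y_0^2+|y_\perp-y_0g_\perp|^2,\qquad\vartheta=\E|g|^2-|g|^2+g_0^2-2g_0.
\]
Since $\E g_0^2\le B^2/G$ and $\operatorname{Var}|g|^2\le2B^4/G$, replacing $\vartheta$ by $0$ changes the mixture by at most $C\sqrt n\,\E|\vartheta|=o(1)$ in total variation.

After this replacement, the vector $Y\in\mathbb R^n$ of the observed values of $y_0$ is standard normal under both laws. With probability $1-o(1)$ it satisfies $|Y|^2\le2n$. Given such a $Y$, the chi-square divergence between the conditional laws satisfies
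\[
1+\chi^2=\E\exp\big(|Y|^2g_\perp^Tg_\perp'\big)=\E\exp(\zeta^TA'\zeta'),
\]
where $g',\zeta'$ are independent copies and $A'$ is symmetric with $\|A'\|_2\le2nB^2/G$. Averaging over $\zeta'$ bounds this by $\E\exp(|A'\zeta|^2/2)\le\exp(2n^2B^4/G)\to1$.
\end{proof}

The perturbation in Lemma \ref{hide} is dense. The next lemma replaces it by a sparse one.

\begin{lemma}\label{sparse}
Let $n^3\le p\le n^{1/\xi}$ and fix $K_1$. There is a constant $C_1$ with the following property. Let $\B$ be a set of $N$ indices, let $D=\lceil C_1L\rceil$, and let $0<\eta\le\eps/(2D)$. Put
\[
d=2N\eta D/\eps,\qquad w=C_1\eps\sqrt{dL},
\]
and assume $d\ge L^2$. There is a random matrix $W$, and for each symmetric $E$ supported on $\B\times\B$ with $|E|_\infty\le\eta$ there is a random matrix $Z_E$, both symmetric and supported on $\B\times\B$, such that:
\begin{enumerate}
\item[(a)] $|Z_E|_\infty\le2\eps$. The matrix $Z_E-E$ has zero diagonal, and its entries above the diagonal are independent and centered, with variance at most $4\eps^2d/N$.
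\item[(b)] With probability $1-o(1)$, uniformly in $E$, we have $\|W\|_2\le w$ and $\|Z_E-E\|_2\le w$, and each row of $Z_E$ has at most $3d$ nonzero entries.
\item[(c)] If $\Omega+E\succeq2wI$ and the diagonal entries of $(\Omega+E)^{-1}$ are at most $K_1$, then
\[
\TV(\E P_{\Omega+E+W},\ \E P_{\Omega+Z_E})\le2/p.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality states that $|P'(0)|\le(D/\eps)\max_{[-\eps,\eps]}|P|$ for polynomials $P$ of degree at most $D$. By the Hahn--Banach theorem there is a signed measure $\sigma$ on $[-\eps,\eps]$, of total variation at most $D/\eps$, with $\int P\,d\sigma=P'(0)$ for all such $P$. Replacing $\sigma$ by its odd part, we may assume that $|\sigma|$ is symmetric. Let $\sigma_y$ be the translate of $\sigma$ by $y$, and let $[x]$ be the point mass at $x$. For $|x|\le\eta$ define
\[
\nu_x=\int_{x-\eta}^{x+\eta}|\sigma_y|\,dy,\qquad
\pi_x=(1-m)[x]+\nu_x,\qquad
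\tilde\pi_x=(1-m)\Big([0]+\int_0^x\sigma_y\,dy\Big)+\nu_x,
\]
where $m\le d/N\le1$ is the mass of $\nu_x$.

The measure $\tilde\pi_x-(1-m)[0]$ is nonnegative, because $[x-\eta,x+\eta]$ contains the segment from $0$ to $x$. Since $P(0)+\int_0^xP'(y)\,dy=P(x)$, the measures $\pi_x$ and $\tilde\pi_x$ have the same moments up to order $D$. Both are thus probability measures on $[-2\eps,2\eps]$, with mean $x$ and variance at most $4\eps^2m$. Moreover $\pi_x$ is a translate of $\pi_0$.

Independently for $i<j$ in $\B$, draw $W_{ij}$ from $\pi_0$ and $(Z_E)_{ij}$ from $\tilde\pi_{E_{ij}}$. Put $W_{ii}=0$ and $(Z_E)_{ii}=E_{ii}$. This gives (a), and the count of nonzero entries in (b) follows from Chernoff's bound.

The matrix Bernstein inequality (Tropp (2012)) says that a sum of independent centered symmetric $N\times N$ matrices $Y_i$ with $\|Y_i\|_2\le r$ and $\|\sum\E Y_i^2\|_2\le v$ has norm above $t$ with probability at most $2N\exp\{-t^2/(2v+2rt/3)\}$. Apply it with $r=3\eps$ and $v=4d\eps^2$. For $C_1$ large, it shows that any matrix formed by taking each symmetric pair of entries from $W$, from $Z_E-E$, or as zero, according to a fixed pattern, has norm at most $w$ with probability at least $1-p^{-3}$. This completes (b).

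For (c), pass from $W$ to $Z_E-E$ one pair $(i,j)$ at a time, and condition on the other pairs. At this step the precision matrix is $\Omega'+x(e_ie_j^T+e_je_i^T)$. The two laws of $x$ to be compared are supported on $[-3\eps,3\eps]$ and share their first $D$ moments. Outside an event of probability $p^{-3}$ we have $\Omega'\succeq(\Omega+E)/2$, so $\Sigma'=\Omega'^{-1}$ has diagonal entries at most $2K_1$. The likelihood ratio with respect to $P_{\Omega'}$ is then
\[
\Lambda(x)=\prod_{\pm}(1+xb_\pm)^{n/2}e^{-xb_\pm\chi_\pm/2},\qquad b_\pm=\sigma_{ij}'\pm(\sigma'_{ii}\sigma'_{jj})^{1/2},
\]
where $\chi_+$ and $\chi_-$ are independent $\chi_n^2$ variables under $P_{\Omega'}$, and $|b_\pm|\le4K_1$. It is analytic in a neighborhood of the complex disc $|z|\le6\eps$. On the boundary circle,
\[
\E|\Lambda(z)|=\prod_\pm\Big(\frac{|1+zb_\pm|}{1+b_\pm\operatorname{Re}z}\Big)^{n/2}\le e^{C_2n\eps^2}=p^{C_2},
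\]
with $C_2$ depending only on $K_1$. By Cauchy's formula, the $l$th Taylor coefficient of $\Lambda$ has $L^1(P_{\Omega'})$ norm at most $p^{C_2}(6\eps)^{-l}$. The terms with $l\le D$ cancel between the two mixtures. Their total variation distance is therefore at most $p^{C_2}2^{-D}$, which is below $p^{-3}$ for $C_1$ large. Summing over fewer than $p^2$ pairs proves (c).
\end{proof}

\subsection{Proof of Theorems \ref{lower} and \ref{cond}}

From now on $k=\lceil\frac{11}4\log_2n\rceil$. Identify $2^{k+1}-1$ coordinates with the vertices of a complete binary tree with root $o$ and levels $0,\dots,k$. Let $\phi_j$ be $2^{-j/2}$ times the indicator of level $j$. Put $\Phi=(\phi_0,\dots,\phi_k)$ and $u=\phi_k$.

We use the following form of Le Cam's argument. Suppose that two priors yield mixtures at total variation distance $o(1)$. Suppose also that each puts mass $1-o(1)$ on a subset of $\mathcal C$, and that the values of $f(\Omega)_{oo}$ on the two subsets are at least $\Delta$ apart. Then $R_n(f,\mathcal C)\ge\Delta/2$, since otherwise an estimator would yield a test between the mixtures with total error bounded away from one.

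\begin{proposition}\label{prop}
Assume (A) and fix $K_0\ge1$. There are constants $c_1,c>0$ with the following property. Let
\[
n^{\xi/2}\eps\le\gamma\le\mu\le1,\qquad\gamma\le c_1(\delta\wedge1)/L.
\]
Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,k$, with $|J|_\infty\le2$, $J\succeq\mu I$ and $(J^{-1})_{jj}\le K_02^j$. Put $a=1/\tr J^{-1}$. Then, for $\mathcal C=\{\Omega\in\U(q,s,M,4K_0+4):\Omega\succeq\mu I/8\}$,
\[
R_n(f_\alpha,\mathcal C)\ge c\,\frac{\gamma^2}{\mu}\,\frac{a^{2+\alpha}}{\mu+a}\,\big((J^{-1})_{0k}\big)^2.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: two reference matrices.}
Graphs with bounded degree and Laplacian spectral gap bounded below exist on every number of vertices; see Alon (2021). Scaling their Laplacians gives matrices $Q_l$ of every size $l$, with $Q_l\mathbf1=0$ and $Q_l\succeq8I$ on $\mathbf1^\perp$. Their entries, and the number of nonzero entries in each row, are bounded by an absolute constant.

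Define a block diagonal matrix $\Omega_0$ as follows.
\begin{itemize}
\item On the tree, put $J_{jj}$ on the diagonal at level $j$, and $J_{j,j+1}/\sqrt2$ between each vertex of level $j$ and its children. Then add $Q_{2^j}$ on each level $j$.
\item Add $G=\lfloor2^k/\ell\rfloor$ blocks equal to $Q_\ell+\mu I$, where $\ell=\lceil1/\mu\rceil$. Call their union the pool, and let $v_i$ be the normalized indicator of the $i$th block.
\item On the remaining coordinates use the identity.
\end{itemize}
The first two parts use at most $3\cdot2^k\le p$ coordinates. Since $\mu\ge n^{-1/2}$, we have $G/n^2\to\infty$.

By construction $\Omega_0\Phi=\Phi J$ and $\Omega_0v_i=\mu v_i$. Before the $Q_{2^j}$ are added, the tree block has $L_1$ norm below $7$. Hence the tree block is at least $I$ on the orthogonal complement of the $\phi_j$. It follows that $\Omega_0\succeq\mu I$, and that the variances under $\Omega_0$ are at most $K_0+1$ on the tree and at most $2$ on the pool.

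Let $h$ be as in Lemma \ref{hide}, put $b=\gamma^2/\mu\le\gamma$, and set
\[
\Omega_1=\Omega_0+b\,uu^T-\gamma(uh^T+hu^T).
\]
If $X$ has precision matrix $\Omega_0$, then $X+(\gamma/\mu)(u^TX)h$ has precision matrix $\Omega_1$. As $h_i^2\le2^{1-k}$, we conclude that $\Omega_1\succeq\mu I/4$ and that all variances under $\Omega_1$ are at most $K_1:=2K_0+2$.

\emph{Step 2: the priors.}
Let $\theta$ be uniform on $[0,bL^{-2}]$, independently of $h$. For $\iota=0,1$ put
\[
E_\iota=\Omega_\iota-\Omega_0+\theta uu^T.
\]
These matrices are supported on $\B\times\B$, where $\B$ is the union of level $k$ and the pool, and $|E_\iota|_\infty\le\eta:=2^{1-k}\gamma$. Apply Lemma \ref{sparse} with this $\B$ and $\eta$. Since $2^k\le N\le2^{k+1}$,
\begin{equation}\label{dw}
4\gamma D/\eps\le d\le8\gamma D/\eps,\qquad w\le CL\sqrt{\eps\gamma}\le n^{-\xi/5}\gamma.
\end{equation}
The two priors are the laws of $\tilde\Omega_\iota=\Omega_0+Z_{E_\iota}$.

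On the event in Lemma \ref{sparse}(b), each row $z$ of $Z_{E_\iota}$ satisfies
\[
\sum_j|z_j|\le48\gamma D\le1,\qquad\sum_j|z_j|^q\le48\gamma D\eps^{q-1}\le s/2,
\]
if $c_1$ is small. The corresponding sums for $\Omega_0$ are bounded by an absolute constant, which we take to be $C_*/2$. Also $\tilde\Omega_\iota\succeq\Omega_\iota-wI\succeq\Omega_\iota/2$. Thus $\tilde\Omega_\iota\in\mathcal C$ with probability $1-o(1)$.

\emph{Step 3: the mixtures are close.}
By Lemma \ref{sparse}(c), it suffices to compare the mixtures $\E P_{\Omega_0+E_\iota+W}$ for $\iota=0,1$, with $W$ independent of $(\theta,h)$. Fix $W$ with $\|W\|_2\le w$. Let $\Sigma_\theta=(\Omega_0+\theta uu^T+W)^{-1}$, so that $\gamma\|\Sigma_\theta\|_2\le2$, and let $\tau(\theta)=G^{-1}\sum_iv_i^T\Sigma_\theta v_i$. By Lemma \ref{hide}, the mixture for $\iota=0$ is within $o(1)$ of the mixture generated by
\[
\Omega_0+W+\{\theta+\gamma^2\tau(\theta)\}uu^T-\gamma(uh^T+hu^T).
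\]
The mixture for $\iota=1$ has the same form, with $\theta+b$ as the coefficient of $uu^T$.

When $W=0$ we have $\tau(\theta)=1/\mu$. Hence, by \eqref{dw},
\[
|\gamma^2\tau(\theta)-b|\le2\gamma^2w/\mu^2=o(bL^{-2}),\qquad
|\gamma^2\tau'(\theta)|=\frac{\gamma^2}G\sum_i(u^T\Sigma_\theta v_i)^2\le\frac4G.
\]
So the laws of $\theta+\gamma^2\tau(\theta)$ and $\theta+b$ are at total variation distance $o(1)$. The same is then true of the two mixtures.

\emph{Step 4: separation of the resolvents.}
For $t\ge0$ write $m_\Theta(t)=((\Theta+t)^{-1})_{oo}$ and $r(t)=((J+t)^{-1})_{0k}$. The span of the $\phi_j$ and $h$ is invariant under $\Omega_1$. Eliminating the coordinate $h$ from $\Omega_1+t$ on this span leaves $J+t+b_te_ke_k^T$, where
\[
b_t=b-\frac{\gamma^2}{\mu+t}=\frac{bt}{\mu+t}\in[0,\mu].
\]
The Sherman--Morrison formula gives, for every $h$,
\begin{equation}\label{main}
m_{\Omega_0}(t)-m_{\Omega_1}(t)=\frac{b_t\,r(t)^2}{1+b_t((J+t)^{-1})_{kk}}\ge\frac{b_t\,r(t)^2}2.
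\end{equation}

Let $z$ be the restriction of $(\Omega_\iota+t)^{-1}e_o$ to $\B$. For $\iota=0$ it equals $r(t)u$. For $\iota=1$ it equals $r_1\{u+\gamma h/(\mu+t)\}$ with $|r_1|\le|r(t)|$. In both cases $z\in\operatorname{span}(u,h)$ and $|z|^2\le2r(t)^2$. With $Y=\tilde\Omega_\iota-\Omega_\iota=\theta uu^T+(Z_{E_\iota}-E_\iota)$, the resolvent identity reads
\[
m_{\tilde\Omega_\iota}(t)-m_{\Omega_\iota}(t)=-z^TYz+z^TY(\tilde\Omega_\iota+t)^{-1}Yz.
\]
By Lemma \ref{sparse}(a), the compression of $Z_{E_\iota}-E_\iota$ to $\operatorname{span}(u,h)$ has expected squared Frobenius norm at most $32\eps^2d/N=O(n^{-11/4})$. Since $b\ge\gamma^2\ge1/n$, its norm is at most $bL^{-2}$ with probability $1-o(1)$. Then $|z^TYz|\le2bL^{-2}|z|^2$. By \eqref{dw}, the second term is at most $8\mu^{-1}(bL^{-2}+w)^2|z|^2\le bL^{-2}|z|^2$.

Combining these bounds with \eqref{main}, we find events of probability $1-o(1)$ under the two priors such that any two matrices taken from them satisfy
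\begin{equation}\label{sep}
m_{\tilde\Omega_0}(t)-m_{\tilde\Omega_1}(t)\ge b\,r(t)^2\Big\{\frac t{2(\mu+t)}-\frac{12}{L^2}\Big\}\qquad\text{for all }t\ge0.
\end{equation}

\emph{Step 5: separation of the entries.}
The two matrices agree outside $\B\times\B$, and a path from $o$ needs $k$ steps to reach $\B$. So their spectral measures at $o$ have the same moments of orders $0,\dots,k$. For $\alpha\neq0$ let $l=\lfloor\alpha\rfloor+1$. Then
\[
x^\alpha=\frac{\sin\pi(l-\alpha)}\pi\int_0^\infty t^{\alpha-l}\frac{x^l}{x+t}\,dt,
\]
and $\{x^l-(-t)^l\}/(x+t)$ is a polynomial in $x$ of degree below $l$. Consequently
\begin{equation}\label{stieltjes}
f_\alpha(\tilde\Omega_1)_{oo}-f_\alpha(\tilde\Omega_0)_{oo}=\frac{\sin\pi\alpha}\pi\int_0^\infty t^\alpha\{m_{\tilde\Omega_0}(t)-m_{\tilde\Omega_1}(t)\}\,dt.
\end{equation}
For $\alpha=0$ the same identity holds with $1$ as the factor in front, because $\log x=\int_0^\infty\{(1+t)^{-1}-(x+t)^{-1}\}\,dt$.

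Since $J$ is tridiagonal, Cramer's rule gives $r(t)=r(0)/\det(I+tJ^{-1})$. Hence $|r(0)|e^{-t/a}\le|r(t)|\le|r(0)|$, and $\mathcal I=\int_0^\infty t^\alpha r(t)^2dt$ is finite. The parts of this integral over $[0,a]$ and over $[a,2a]$ are both of order $a^{1+\alpha}r(0)^2$. Therefore
\[
\int_a^\infty t^\alpha r(t)^2dt\ge c\,\mathcal I,\qquad\mathcal I\ge c\,a^{1+\alpha}r(0)^2.
\]
Moreover $a\ge\mu/(k+1)$, so for $t\ge a$ we have $t/(\mu+t)\ge a/(\mu+a)\ge1/(k+2)\gg L^{-2}$. By \eqref{sep}, the integral in \eqref{stieltjes} is at least $c\,b\,\mathcal I\,a/(\mu+a)$. Le Cam's argument completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{lower}.}
The upper bound follows from Theorem \ref{upper}. For the lower bound, take
\[
\gamma=\mu=\min\Big\{\frac{c_1(\delta\wedge1)}L,\ \frac1{5k^2}\Big\}\asymp\frac\delta L\wedge L^{-2},
\]
which exceeds $n^{\xi/2}\eps$ by (A). Let $\beta_j=\min(2^j,k)$ for $j<k$. Let $\beta_k=k^2$ if $\alpha\ge0$, and $\beta_k=1/(5\gamma)$ if $\alpha<0$. The $\beta_j$ are nondecreasing, and $k^2\le\beta_k\le2^k$. Define $J$ by
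\[
x^TJx=\sum_{j<k}\big(x_j-\sqrt{\beta_j/\beta_{j+1}}\,x_{j+1}\big)^2+x_k^2/\beta_k,
\]
so that $|J|_\infty\le2$.

If $x\sim N(0,J^{-1})$ and $y_j=x_j/\sqrt{\beta_j}$, then $y_k$ and the increments $y_j-y_{j+1}$ are independent, with variances $1$ and $1/\beta_j$. As $\sum_{j<k}1/\beta_j\le3$,
\[
(J^{-1})_{jj}\le4\beta_j\le4\cdot2^j,\qquad(J^{-1})_{0k}=\sqrt{\beta_k},\qquad\beta_k\le\tr J^{-1}\le5\beta_k.
\]
In particular $a\ge1/(5\beta_k)\ge\mu$ and $J\succeq aI\succeq\mu I$. Proposition \ref{prop} with $K_0=4$ gives the lower bound $c\gamma\beta_k^{-\alpha}\asymp\psi_\alpha(\delta/L)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{cond}.}
For the lower bound let $\mu=8/\kappa$ and $\beta=1-\sqrt\mu\ge1/2$, and define $J$ by $x^TJx=\sum_{j<k}(x_j-\beta x_{j+1})^2+x_k^2$. Then $J\succeq(1-\beta)^2I=\mu I$ and $(J^{-1})_{0k}=\beta^k\ge e^{-2k\sqrt\mu}$. Apply Proposition \ref{prop} with $K_0=\kappa$ and $\gamma=c_1(\delta\wedge1)/L$. The class $\mathcal C$ is contained in $\U_\kappa$, and $a\ge\mu/(k+1)$. We obtain the bound $c(\delta\wedge1)^2L^{-4-\alpha}e^{-4k\sqrt\mu}$, which implies the claim.

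For the upper bound, the entries of $f_\alpha(\Omega)$ are bounded on $\U_\kappa$, so we may assume that $\delta$ is below a small constant. Work on the event \eqref{clime} for the first half of the sample. Then $\Delta=\hat\Omega-\Omega$ has norm at most $C\delta$, and the spectra of $\Omega$ and $\hat\Omega$ lie in $[1/(2\kappa),M]$. On a fixed contour around this interval in the right half-plane,
\[
Df_\alpha(\hat\Omega)[Y]=\frac1{2\pi i}\oint f_\alpha(z)(z-\hat\Omega)^{-1}Y(z-\hat\Omega)^{-1}dz.
\]
The resolvent identity gives $\|f_\alpha(\Omega)-f_\alpha(\hat\Omega)+Df_\alpha(\hat\Omega)[\Delta]\|_2\le C\delta^2$. Also $\hat\Omega-\hat\Omega\Sigma\hat\Omega=-\Delta-\Delta\Sigma\Delta$. Hence the estimator \eqref{onestep} satisfies
\[
\big\|\check F-f_\alpha(\Omega)+Df_\alpha(\hat\Omega)[\hat\Omega(\Sigma_n'-\Sigma)\hat\Omega]\big\|_2\le C\delta^2.
\]
By the contour formula, each entry of the last term equals $\tr\{B(\Sigma_n'-\Sigma)\}$ for a matrix $B$ of bounded nuclear norm that depends only on the first half of the sample. As $\Sigma'_n$ has a Wishart law, this is conditionally an average of order $n$ independent centered variables with bounded subexponential norm. Bernstein's tail bound and a union bound show that all entries are $O(\eps)$ with probability tending to one. \qed

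\subsection{Proof of Theorem \ref{entire}}

If $f(x)=a/x+g(x)$ with $g$ entire, then \eqref{clime} and \eqref{powers} show that $a\Sigma_n+g(\hat\Omega)$ has error $O(\eps)$ on $\mathcal E$. So (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). Fix $0<x_0<x_1$, and let $\Delta_l$ be the error of best uniform approximation of $xf(x)$ on $[x_0,x_1]$ by polynomials of degree $l$. Take $l=2k+3$. By the alternation theorem there are probability measures $\sigma^+$ and $\sigma^-$ on $[x_0,x_1]$, each with $O(k)$ atoms, whose moments agree up to order $l$ and for which $\int xf\,d(\sigma^+-\sigma^-)=2\Delta_l$. Normalize the measures $x\,d\sigma^\pm$, and average each with the same probability measure on $k+2$ points of $[x_0,x_1]$. This gives probability measures $\nu^\pm$ with the same moments of orders $-1,0,\dots,2k+2$, and with
\[
\int f\,d(\nu^+-\nu^-)\ge\Delta_l/x_1.
\]

Let $J^\pm$ be the Jacobi matrix of $\nu^\pm$, that is, the tridiagonal matrix with negative off-diagonal entries whose spectral measure at $e_0$ is $\nu^\pm$. The moments of orders $0,\dots,2k+2$ determine its leading block $J$, indexed by $0,\dots,k$, and the next off-diagonal entry $-\gamma$ (Golub and Meurant (2010)). These are therefore the same for both signs. Let $B^\pm$ be the remaining diagonal block, and let $\tau^\pm$ be the first diagonal entry of its inverse. Then
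\[
\int x^{-1}d\nu^\pm=\big((J-\gamma^2\tau^\pm e_ke_k^T)^{-1}\big)_{00}.
\]
The right side is strictly increasing in $\tau^\pm$, because $(J^{-1})_{0k}\ne0$. Hence $\tau^+=\tau^-=:\tau$. Put $J'=J-\gamma^2\tau e_ke_k^T$. The spectra of $J'$ and $B^\pm$ lie in $[x_0,x_1]$.

Let $\Omega_0$ be the direct sum of $\Phi J'\Phi^T+x_0(I-\Phi\Phi^T)$ on the tree, $G=2^k$ copies of $B^+$, $G$ copies of $B^-$, and $x_0I$ on the remaining coordinates. The first three parts use $O(k2^k)\le p$ coordinates. Let $h^\pm$ have independent random entries $\pm G^{-1/2}$ on the first coordinates of the copies of $B^\pm$, and zeros elsewhere. Put
\[
\Omega^\pm=\Omega_0+\gamma^2\tau uu^T-\gamma\{u(h^\pm)^T+h^\pm u^T\}.
\]
By Lemma \ref{hide} with $B=x_1/x_0$, both mixtures $\E P_{\Omega^\pm}$ are within $o(1)$ of $P_{\Omega_0}$.

Consider the span of the $\phi_j$ and of the signed sums, with the signs of $h^\pm$, of corresponding coordinate vectors in the copies of $B^\pm$. This subspace is invariant, and $\Omega^\pm$ acts on it as $J^\pm$. On its orthogonal complement, $\Omega^\pm$ acts as a direct sum of copies of $B^+$, $B^-$ and $x_0$. Hence $\Omega^\pm\succeq x_0I$ and $f(\Omega^\pm)_{oo}=\int f\,d\nu^\pm$. Adjacent levels differ in size by a factor of two, and $u$ and $h^\pm$ are flat with supports of equal size, so $\|\Omega^\pm\|_{L_1}\le C''x_1$ for an absolute constant $C''$. Le Cam's argument gives
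\[
\Delta_{2k+3}\le2x_1R_n\big(f,\U(C''x_1,1/x_0)\big)=O(n^{-\theta})=O(2^{-4\theta k/11}).
\]

As $n$ varies, $k$ takes every large integer value. Thus $\limsup_l\Delta_l^{1/l}\le1/\varrho$, where $\varrho=2^{2\theta/11}>1$. By Bernstein's theorem (DeVore and Lorentz (1993), Chapter 7), this implies that $xf(x)$ extends analytically from $[x_0,x_1]$ to the open ellipse with foci $x_0,x_1$ and sum of semiaxes $\varrho(x_1-x_0)/2$. The number $\varrho$ does not depend on the interval. These ellipses therefore exhaust the complex plane as $x_0\to0$ and $x_1\to\infty$, and the extensions agree where they overlap. This proves (iii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. (2021). Explicit expanders of every degree and size. \emph{Combinatorica} 41.

Ando, T. (1988). Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. \emph{Math. Z.} 197.

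Battey, H. (2017). Eigen structure of a new class of covariance and inverse covariance matrices. \emph{Bernoulli} 23.

Cai, T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106. arXiv:1102.2233.

Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

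Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} 17.

DeVore, R. and Lorentz, G. (1993). \emph{Constructive Approximation}. Springer.

Golub, G. and Meurant, G. (2010). \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press.

Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9.

Kessy, A., Lewin, A. and Strimmer, K. (2018). Optimal whitening and decorrelation. \emph{Amer. Statist.} 72.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23.

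Leonard, T. and Hsu, J. (1992). Bayesian inference for a covariance matrix. \emph{Ann. Statist.} 20.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Montanaro, A. and Shao, C. (2024). Quantum and classical query complexities of functions of matrices. \emph{Proc. 56th ACM Symposium on Theory of Computing}.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

\endgroup
\end{document}
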